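\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\title{Mutual Information and Influence for Independent Inputs:\\ A Short Proof by Resampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\X}{\mathbf{X}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\XA}{\mathbf{X}_A}
\newcommand{\PR}[1]{\mathrm{P}\!\left[#1\right]}
\newcommand{\E}{\mathbb{E}}
\newcommand{\MI}[2]{\mathrm{MI}(#1;#2)}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}
\newcommand{\defeq}{\triangleq}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\begin{document}
\maketitle

\begin{abstract}
Consider a node of a Boolean network whose inputs are independent, possibly biased, random bits. If some of these inputs reveal much about the state of the node, why must the node be sensitive to perturbing them? Heckel, Schober, and Bossert answered this with Fourier analysis: they bounded the average sensitivity to a set of inputs from below in terms of mutual information, up to an additive error term. We give a short, self-contained proof of their theorem, with the same hypotheses and constants. A union bound and the concavity of entropy show that, for a nonconstant function, the fraction of the output entropy revealed by a set of inputs is at most the variance-weighted sum of their influences divided by the output variance. This bound has no error term and is attained by dictatorship functions of every bias. The theorem follows from it and from one scalar inequality of Tops{\o}e, which is itself a special case of the theorem and which we also prove.
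\end{abstract}

\section{Introduction}

In a Boolean network, each node computes a Boolean function of the states of other nodes. Such networks have served as models of gene regulation since the work of Kauffman \cite{kauffman}. The importance of an input to a node can be judged by perturbing the input, which leads to its \textit{influence} \cite{benor}, or by observing it, which leads to mutual information.

Heckel et al.\ \cite{hsb} proposed mutual information as a measure of \textit{determinative power} and compared the two notions for independent inputs. Klotz et al.\ \cite{klotz} studied the functions that maximize the mutual information with a single input, and Matache and Matache \cite{matache} treated determinative power for dependent inputs. The subject of this paper is Theorem~3 of \cite{hsb}, which says that determinative power forces sensitivity to perturbations. We regard it as the main theorem of \cite{hsb}, since it is the general link between the two notions, and Theorems~1 and~2 there lead up to it.

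The proof in \cite{hsb} expands the function in Bahadur's orthonormal basis. It expresses conditional expectations and then conditional entropies in that basis, bounds the latter by Fourier weights, and compares the result with the spectral formula for influences of Bshouty and Tamon \cite{bshouty}. It also cites two estimates of the binary entropy function, a lower and an upper one, from Tops{\o}e \cite{topsoe}. New proofs of these estimates were recently given by van de Graaf \cite{graaf}. We know of no other proof of the theorem itself.

\subsection{Contributions}

We prove the theorem by estimating one quantity from both sides: the mean absolute change in the probability of the output $+1$ when a set of inputs is observed. A union bound relates this quantity to the influences, and two chords under the graph of the entropy function relate it to the mutual information. Each step is known in another context, and we give the sources below. What we add is their combination, which compares mutual information and influence directly (Theorem~\ref{th:relative}) and yields the theorem of Heckel et al.\ in a sharper form (Theorem~\ref{th:hsb}).

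The argument uses no Fourier expansion, no orthogonality, and no substitute for them such as the Efron--Stein inequality. Tops{\o}e's lower estimate is not needed either. His upper estimate is the one-variable case of the theorem, so every proof must establish or cite it; we prove it in a few lines. No step rests on a citation.

\subsection{Outline}

Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:inf} contains the estimate by influences. Section~\ref{sec:mi} contains the estimate of mutual information and the two theorems. The three auxiliary statements are proved in the appendices.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

Let $f\colon\{-1,+1\}^n\to\{-1,+1\}$ be a Boolean function. The input $\X=(X_1,\dots,X_n)$ is \textit{product distributed}, i.e., its entries are independent. We write $p_i\defeq\PR{X_i=1}$ and $\sigma_i^2\defeq\Var(X_i)=4p_i(1-p_i)$. We assume $0<p_i<1$, as is implicit in \cite{hsb}, where one divides by $\sigma_i$. Throughout, $A$ is a nonempty subset of $[n]=\{1,\dots,n\}$ and $\XA=(X_i)_{i\in A}$. Finally, $t_+\defeq\max(t,0)$ and $\alpha\defeq1/\ln4\in(0,1)$.

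\subsection{Entropy and mutual information}

The binary entropy function $h(p)\defeq-p\log_2p-(1-p)\log_2(1-p)$ is continuous and concave on $[0,1]$, with $h(0)=h(1)=0$. Denote the probabilities of the output $+1$ before and after $\XA$ is observed by
\[
q\defeq\PR{f(\X)=1},\qquad Q\defeq\PR{f(\X)=1\mid\XA}.
\]
Then $Q$ is a random variable with mean $q$. The output has variance $\Var(f(\X))=4q(1-q)$ and entropy $H(f(\X))=h(q)$.

\begin{definition}
The mutual information between $f(\X)$ and $\XA$ is
\begin{equation}\label{eq:mi}
\MI{f(\X)}{\XA}\defeq H(f(\X))-H(f(\X)\mid\XA)=h(q)-\E[h(Q)].
\end{equation}
\end{definition}

Since $h$ is concave and nonnegative, $0\le\MI{f(\X)}{\XA}\le h(q)$.

\section{Influence and resampling}\label{sec:inf}

We begin with the measures of perturbation.

\begin{definition}[\cite{benor,hsb}]
Let $\X\oplus e_i$ be $\X$ with the sign of entry $i$ reversed. The influence of input $i$ and the average sensitivity to the inputs in $A$ are
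\[
I_i(f)\defeq\PR{f(\X)\ne f(\X\oplus e_i)},\qquad I_A(f)\defeq\sum_{i\in A}I_i(f).
\]
\end{definition}

Suppose that the inputs in $A$ are drawn afresh. The new output is independent of $\XA$. If these inputs have little influence, it also agrees with the old output most of the time. Hence, observing $\XA$ cannot change the prediction of the old output by much on average.

\begin{proposition}\label{pr:resample}
If $f$ is Boolean and $\X$ is product distributed, then
\[
2\,\E|Q-q|\le\sum_{i\in A}\sigma_i^2I_i(f).
\]
\end{proposition}

\begin{proof}
See Appendix~\ref{app:resample}. Redrawing one input at a time is the standard hybrid argument, used for example by O'Donnell et al.\ \cite{osss}. The intermediate bound \eqref{eq:union} is the well-known subadditivity of the influence of a set; see Fischer et al.\ \cite{fischer}.
\end{proof}

For example, take uniform inputs and $A=\{1\}$. For the AND of two variables, $q=1/4$ and $Q\in\{0,1/2\}$, so both sides equal $1/2$. For the parity $x_1x_2$, we have $Q=q$ although $I_1(f)=1$, so there is no converse.

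\section{Mutual information and perturbations}\label{sec:mi}

We now bound the mutual information by the same quantity $\E|Q-q|$ and draw the consequences.

\subsection{A bound without an error term}

\begin{proposition}\label{pr:chord}
If $0<q<1$, then
\[
\frac{\MI{f(\X)}{\XA}}{H(f(\X))}\le\frac{2\,\E|Q-q|}{\Var(f(\X))}.
\]
\end{proposition}

\begin{proof}
See Appendix~\ref{app:chord}. The right-hand side is the total variation distance between the laws of $\XA$ given $f(\X)=1$ and given $f(\X)=-1$. In that form the inequality is known: for $q=1/2$ it appears in Lin \cite{lin}, and in general it follows from Theorem~9 of Audenaert \cite{audenaert}.
\end{proof}

Inserting Proposition~\ref{pr:resample} into Proposition~\ref{pr:chord} proves the following result.

\begin{theorem}\label{th:relative}
If $f$ is a nonconstant Boolean function and $\X$ is product distributed, then
\begin{equation}\label{eq:relative}
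\frac{\MI{f(\X)}{\XA}}{H(f(\X))}\le\frac{\sum_{i\in A}\sigma_i^2I_i(f)}{\Var(f(\X))}.
\end{equation}
\end{theorem}

For $A=[n]$, the left-hand side is one, and \eqref{eq:relative} is Poincar\'e's inequality. In general, inputs that reveal a given fraction of the entropy must have weighted influence at least that fraction of the variance. For a dictatorship function $f(\mathbf{x})=x_j$ with $j\in A$, both sides equal one, whatever the biases are.

\subsection{The theorem of Heckel, Schober, and Bossert}

The statement in \cite{hsb} involves the variance of the output rather than its entropy. The following lemma makes the conversion.

\begin{lemma}[Tops{\o}e \cite{topsoe}]\label{le:topsoe}
For $0\le p\le1$, we have $h(p)\le(4p(1-p))^{\alpha}$.
\end{lemma}

\begin{proof}
See Appendix~\ref{app:topsoe}. As in \cite{topsoe}, the point is that a second derivative changes sign at most once. We read this off from the concavity of a power function, without the series expansions used in \cite{topsoe,graaf}.
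\end{proof}

\begin{theorem}[Theorem 3 of \cite{hsb}]\label{th:hsb}
Let $\Psi(x)\defeq x^{1/\ln4}-x$. If $f$ is Boolean, $\X$ is product distributed, and $A\subseteq[n]$ is nonempty, then
\begin{equation}\label{eq:hsb}
I_A(f)\ge\min_{i\in A}\left(\frac1{\sigma_i^2}\right)\Bigl(\MI{f(\X)}{\XA}-\Psi(\Var(f(\X)))\Bigr).
\end{equation}
\end{theorem}

\begin{proof}
If $f$ is constant, both sides vanish. Otherwise, put $V=\Var(f(\X))\in(0,1]$, and let $r\in[0,1]$ be the left-hand side of \eqref{eq:relative}. Lemma~\ref{le:topsoe} and Theorem~\ref{th:relative} give
\begin{equation}\label{eq:sharper}
\MI{f(\X)}{\XA}=r\,h(q)\le rV^\alpha=rV+r\,\Psi(V)\le\sum_{i\in A}\sigma_i^2I_i(f)+r\,\Psi(V).
\end{equation}
Since $\Psi(V)\ge0$ and $r\le1$, the last expression is at most $I_A(f)\max_{i\in A}\sigma_i^2+\Psi(V)$. Rearranging gives \eqref{eq:hsb}.
\end{proof}

Note that for $f(\mathbf{x})=x_1$ and $A=\{1\}$, inequality \eqref{eq:hsb} reduces to $h(p_1)\le(4p_1(1-p_1))^\alpha$. Thus Lemma~\ref{le:topsoe}, the only step that needs more about $h$ than its concavity and its zeros, is part of what the theorem asserts.

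Inequality \eqref{eq:sharper} improves on \eqref{eq:hsb} in that each input keeps its own variance and the error term is multiplied by $r$. Theorem~\ref{th:relative} is sharper still. As an example, consider the AND of three uniform inputs and $A=\{1\}$. Here $V=7/16$, the mutual information is $h(1/8)-h(1/4)/2\approx0.138$, and $I_1(f)=0.25$. The lower bound on $I_1(f)$ is about $0.025$ from \eqref{eq:hsb} and about $0.111$ from \eqref{eq:relative}. Moreover, \eqref{eq:relative} gives a positive lower bound whenever the mutual information is positive, whereas \eqref{eq:hsb} does so only when it exceeds $\Psi(V)$.

\section{Conclusion}

For a Boolean function of independent inputs, determinative power implies sensitivity to perturbations because of a union bound and the concavity of entropy. When mutual information is measured relative to the output entropy, and weighted influence relative to the output variance, the comparison needs no error term. The term $\Psi$ in \cite{hsb} pays for the difference between these two normalizations.

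Independence enters only through Proposition~\ref{pr:resample}, and it cannot simply be dropped: if $X_1=X_2$ is uniform and $f(\mathbf{x})=x_2$, then $X_1$ determines the output but has no influence. Proposition~\ref{pr:chord} holds for any input distribution. Hence, an extension to weakly dependent inputs would only require a replacement for the resampling step.

\appendix
\section*{Appendices}

\section{Proof of Proposition~\ref{pr:resample}}\label{app:resample}

Starting from $\X$, replace the entries indexed by $A$ with fresh independent copies, one at a time and in a fixed order. Call the final vector $\Z$. Every vector along the way has the distribution of $\X$.

The step that redraws entry $i$ changes the value of $f$ exactly when two events occur: the new entry differs from the old one, and the other $n-1$ current entries are such that flipping entry $i$ changes $f$. These events depend on disjoint sets of independent variables, and their probabilities are $2p_i(1-p_i)=\sigma_i^2/2$ and $I_i(f)$. By the union bound,
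\begin{equation}\label{eq:union}
\PR{f(\X)\ne f(\Z)}\le\frac12\sum_{i\in A}\sigma_i^2I_i(f).
\end{equation}
Since $\Z$ is independent of $\XA$ and distributed as $\X$,
\[
Q-q=\E\bigl[\ind{f(\X)=1}-\ind{f(\Z)=1}\bigm|\XA\bigr].
\]
The triangle inequality gives $\E|Q-q|\le\PR{f(\X)\ne f(\Z)}$, and \eqref{eq:union} completes the proof.

\section{Proof of Proposition~\ref{pr:chord}}\label{app:chord}

The concave function $h$ lies above its chords over $[0,q]$ and $[q,1]$. That is, $h(t)\ge h(q)\,t/q$ for $t\le q$, and $h(t)\ge h(q)(1-t)/(1-q)$ for $t\ge q$. Hence,
\[
1-\frac{h(Q)}{h(q)}\le\frac{(q-Q)_+}{q}+\frac{(Q-q)_+}{1-q}.
\]
Because $\E[Q]=q$, each numerator on the right has mean $\frac12\E|Q-q|$. Taking expectations and using \eqref{eq:mi}, we obtain
\[
\frac{\MI{f(\X)}{\XA}}{h(q)}\le\frac{\E|Q-q|}{2q(1-q)}=\frac{2\,\E|Q-q|}{\Var(f(\X))}.
\]

\section{Proof of Lemma~\ref{le:topsoe}}\label{app:topsoe}

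Put $u=4p(1-p)$ and $D(p)=u^\alpha-h(p)$. By symmetry, it suffices to show that the continuous function $D$ is nonnegative on $[1/2,1]$. For $1/2\le p<1$, the derivatives in $p$ satisfy $(u')^2=16(1-u)$, $u''=-8$, and $h''=-8\alpha/u$. Therefore,
\[
D''(p)=8\alpha\,u^{\alpha-2}\bigl[u^{1-\alpha}-u-2(1-\alpha)(1-u)\bigr].
\]
The bracket is concave in $u$ and vanishes at $u=1$, so the set where it is nonnegative is an interval containing $u=1$. As $p$ runs from $1/2$ to $1$, $u$ decreases from $1$ to $0$. Hence, for some $c\in[1/2,1]$, the function $D$ is convex on $[1/2,c]$ and concave on $[c,1]$. On the first interval $D\ge0$, because $D(1/2)=D'(1/2)=0$. On the second $D\ge0$, because $D(c)\ge0$ and $D(1)=0$.

\end{document}
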